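# Tight Bounds for Learning Many Non-disjoint Concepts from Instance-level Relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

When objects may belong to several of $k$ concepts, two objects can be compared by asking whether their sets of concepts are identical, nested in either direction, disjoint, or exhaustive. Yip showed that these five oracles reveal the relationship graphs of all the concepts if each of the $2^k$ possible sets occurs, and asked when they do so in general. We determine how far his condition can be relaxed when $k$ is known and large, and the oracles are error-free and can be called without limit. Let $\Delta=2^{\lfloor (k+1)/2\rfloor}+2^{\lceil (k+1)/2\rceil}$. For all sufficiently large $k$, any $2^k-\Delta+5$ different sets suffice, and one fewer may not. If the sets are independent and uniformly random, learnability has a sharp threshold at $\Theta(k2^{k/2})$ objects, and we find the limiting probability in the critical window. For $2^{k/2-\gamma\sqrt k}$ such objects, with $\gamma>0$ fixed, we find the asymptotic number of queries to individual concepts that are still needed.

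## 1 Introduction

This article studies the non-disjoint multi-concept environment of Yip [8, Section 8]. There is a set $X$ of $n\ge2$ objects and a known number $k$ of concepts. An *assignment* $c$ gives each object $x$ a *type* $c(x)\subseteq[k]=\{1,\dots,k\}$. The $j$-th concept is $c_j=\{x:j\in c(x)\}$, and it may be any subset of $X$. The objects of one type form a *group*.

The *relationship graph* of $c_j$ joins two objects if both or neither are in $c_j$, so it specifies $c_j$ up to complement. The learner must find the $k$ relationship graphs, in any order. For any objects $x,y$, possibly equal, it may call five error-free oracles:

- Identity: is $c(x)=c(y)$?
- Subset: is $c(x)\subseteq c(y)$?
- Superset: is $c(x)\supseteq c(y)$?
- Disjointness: is $c(x)\cap c(y)=\emptyset$?
- Exhaustiveness: is $c(x)\cup c(y)=[k]$?

We do not charge for these calls or for computation. Each concept also has an expensive individual oracle $AR_{c_j}$, which tells whether two objects are joined in its relationship graph. The individual oracles alone solve the problem in $k(n-1)$ calls.

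Two assignments are *indistinguishable* if the five oracles give the same answers for both. An assignment $c$ is *learnable* if all assignments indistinguishable from it have the same multiset of relationship graphs. It is *determined* if all of them are *renamings* of $c$, i.e., images of $c$ under permutations of $[k]$. A pair $(x,j)$ is a *free membership* if replacing $c(x)$ by $c(x)\triangle\{j\}$ changes no answer of the five oracles.

**Property 1** Changing one concept:
*If the memberships of some but not all objects in one concept are reversed, the multiset of relationship graphs changes.*

This holds because exactly one of the $k$ graphs changes. Therefore
$$\text{determined}\ \Rightarrow\ \text{learnable}\ \Rightarrow\ \text{no free membership}.\tag{1}$$

Yip observed that an assignment with all $2^k$ groups is learnable. He asked for necessary and sufficient conditions, and also proposed studying average cases [8, Section 10]. We call an assignment *random* if the types are independent and uniform. For such assignments, collecting all the groups takes about $k2^k\ln2$ objects.

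Let
$$\Delta=2^{\lfloor (k+1)/2\rfloor}+2^{\lceil (k+1)/2\rceil},$$
which is $3\cdot2^{k/2}$ for even $k$ and $2\sqrt2\cdot2^{k/2}$ for odd $k$. We prove three results, each with matching upper and lower bounds.

- For all sufficiently large $k$, the requirement of $2^k$ groups can be lowered to exactly $2^k-\Delta+5$ (Theorem 1).
- As $k\to\infty$, random assignments become learnable at $n=\frac{2^k}{\Delta}\left(\frac k2\ln2+\frac32\ln k+O(1)\right)$. For every $n=n(k)\ge 2$, the three conditions in (1) are equivalent for all but a vanishing fraction of the assignments (Theorem 2).
- For random assignments with $n=\lfloor2^{k/2-\gamma\sqrt k}\rfloor$ and fixed $\gamma>0$, learning with probability $1-o(1)$ takes $(\theta+o(1))kn$ individual calls. Here $\theta=Pr(|Z|<2\gamma)$ for a standard normal $Z$ (Theorem 3).

Throughout, $k$ is sufficiently large, limits are taken as $k\to\infty$, and "with high probability" means with probability $1-o(1)$. We write $\bar S=[k]-S$, and $H$ is the binary entropy function.

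## 2 Related work

The disjointness oracle alone gives the intersection graph of the types. Unique representations of such graphs were studied by Alter and Wang [1].

The closest learning problem is that of Huleihel, Mazumdar, Médard and Pal [6], whose same-cluster oracle for overlapping clusters is the negation of the disjointness oracle. They aim to use few queries and to tolerate noise. For uniformly random types, their guarantee for recovering intersection sizes from this oracle requires a sample of order $4^k\log n$. We show in Section 6 that this oracle alone fails for every $n=o(2^k)$, so the other oracles are needed to reach our threshold.

Chen, Song, Tao and Zhang [4] recover random sparse types of a fixed size from their intersection graph. They estimate the size of a union by counting common non-neighbors, obtain triple intersections by inclusion-exclusion, and decompose a tensor. A similar count for pairs appears in [6]. The first step of our Lemma 4 is this idea. Our types are dense, so we can apply it only to an exponentially small fraction of the objects.

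Reconstruction thresholds are often governed by small local obstructions. Bresler, Guo and Polyanskiy [3] show this for recovering a random 3-uniform hypergraph from its graph projection. Balister, Kronenberg, Scott and Tamitegama [2] show it for recovering a random matrix from its unordered rows and columns. Free memberships play this role here, and our limit law has the same form as the connectivity law of Erdős and Rényi [5]. We know of no earlier improvement of Yip's condition for the five oracles.

We use three standard facts [7].

- A binomial variable of mean $\lambda$ differs from $\lambda$ by more than $\lambda/4$ with probability at most $2e^{-\lambda/48}$ (Chernoff).
- A random subset of an $s$-set has more than $s/2+u$ elements, for $u\geq 0$, with probability at most $e^{-2u^2/s}$ (Hoeffding).
- If the factorial moments $\mathbb E(W)_r=\mathbb E[W(W-1)\cdots(W-r+1)]$ of a counting variable tend to $\lambda^r$ for every fixed $r$, then $Pr(W=0)\to e^{-\lambda}$ (method of moments).

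## 3 Separating two types

We first ask which types can tell two given types apart. For types $S$ and $T$, the five answers are equivalent to knowing which of
$$T\subseteq S,\qquad T\subseteq\bar S,\qquad \bar T\subseteq S,\qquad \bar T\subseteq\bar S$$
hold. For $S\ne S'$, let $D(S,S')$ be the set of types $T$ for which the answers on $(S,T)$ and $(S',T)$ differ. Let $F(S,S')$ consist of the types that are contained in exactly one of $S,S'$, or in exactly one of $\bar S,\bar S'$. Then $D$ consists of the members of $F$ and their complements. We also write $w(S)=2^{|S|}+2^{k-|S|}$, which is at least $2\cdot2^{k/2}$.

**Lemma 1** *Let $S\ne S'$, $a=|S\cap S'|$, $b=|\bar S\cap\bar S'|$, $p=|S-S'|$ and $q=|S'-S|$. Then*
$$|F(S,S')|=(2^a+2^b-1)(2^p+2^q-2)\ \ge\ \tfrac16\big(w(S)+w(S')\big).$$
*If $p+q\ge2$, then also $|F(S,S')|\ge2\cdot2^{k/2}-2$.*

*Proof.* There are $2^a(2^p+2^q-2)$ types contained in exactly one of $S,S'$, and $2^b(2^p+2^q-2)$ contained in exactly one of $\bar S,\bar S'$. Those counted twice are the non-empty subsets of $S-S'$ and of $S'-S$. This gives the formula. The first inequality follows from $w(S)+w(S')=(2^a+2^b)(2^p+2^q)$, since $2^a+2^b\ge2$ and $2^p+2^q\ge3$.

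For the second, put $u=2^{(a+b)/2}\ge1$ and $v=2^{(p+q)/2}\ge2$. Then $uv=2^{k/2}$, and
$$|F|\ge(2u-1)(2v-2)=2uv-2+2(u-1)(v-2)\geq 2uv-2.\qquad\square$$

Now suppose the two types are $A$ and $A\cup\{j\}$, where $j\notin A$, and let $B=\bar A-\{j\}$. We call $(j,\{A,B\})$ their *split*. It is *balanced* if $|A|$ and $|B|$ differ by at most one. Here $F$ consists of the types that contain $j$ and lie inside $A\cup\{j\}$ or $B\cup\{j\}$. Their complements omit $j$, which gives the following.

**Property 2** Separating a split:
*For two types that differ in one element, $F$ and $D$ depend only on the split, and $|D|=2(2^{|A|}+2^{|B|}-1)$. This is $\Delta-2$ for a balanced split, and at least $\frac54\Delta-2$ otherwise.*

A separating type is useful only if the learner can recognize it. Call $S$ *inner* if $0.35k<|S|<0.65k$, and *outer* otherwise. The next section gives conditions under which outer types can be recognized. Let $D^\circ(S,S')$ be the set of outer members of $D(S,S')$, and let $\eta=e^{-k/1000}$.

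**Lemma 2**

1. *If $S\ne S'$ are inner, then $|D^\circ|\ge(1-6\eta)|D|$ and $|D^\circ|\ge w(S)/4$.*
2. *If two pairs of inner types each differ in one element and have different splits, the union of their sets $D^\circ$ has at least $1.04\Delta$ members.*
3. *Every inner $S$ has a list of $O(k^6)$ families of outer types, each of size at least $1.1\Delta$, with the following property: for every inner $S'$ with $|S\triangle S'|\ge2$, $D^\circ(S,S')$ contains a listed family.*

*Proof.* By Hoeffding's bound, if a set has fewer than $0.65k$ elements, at most an $\eta$ fraction of its subsets have more than $0.35k$ elements. Every member of $F(S,S')$ is a subset of $S$, $S'$, $\bar S$ or $\bar S'$. So at most $\eta(w(S)+w(S'))\le6\eta|F|$ members have more than $0.35k$ elements. The others and their complements are distinct outer types, and hence
$$|D^\circ|\ge2(1-6\eta)|F|.\tag{2}$$
Part 1 follows from $|D|\le2|F|$ and Lemma 1.

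For part 2, let the splits be $(j,\{A,B\})$ and $(j',\{A',B'\})$, with families $F$ and $F'$. We claim that
$$|F\cup F'|\ge\Delta/2-1+2^{k/2}/16.$$
This is clear if $|F'|>2\cdot2^{k/2}$. Otherwise $2^{|A'|}$ and $2^{|B'|}$ are at most $2\cdot2^{k/2}$. Their product is $2^{k-1}$, so each is at least $2^{k/2}/4$. There are two cases:

- If $j\ne j'$, we may assume $j\notin A'$. Adding $j'$ to any subset of $A'$ gives a member of $F'-F$.
- If $j=j'$, then $\{A,B\}$ and $\{A',B'\}$ are different partitions of one set into two non-empty parts. We may therefore assume that $A'$ meets both $A$ and $B$. At least a quarter of its subsets also meet both, and adding $j$ to them gives members of $F'-F$.

In both cases $|F'-F|\ge2^{k/2}/16$, and the claim follows from $|F|\geq\Delta/2-1$. As in (2), the required union has at least $2(1-12\eta)|F\cup F'|\ge(\frac{25}{24}-o(1))\Delta$ members.

For part 3, we list $D^\circ(S,S')$ itself for each inner $S'$ with $2\le|S\triangle S'|\le4$. These $O(k^4)$ families have size at least $(4-o(1))2^{k/2}$ by Lemma 1 and (2).

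Now let $|S\triangle S'|\ge5$. Since $F(S,S')=F(\bar S,\bar S')$, we may assume $|S'-S|\ge3$, at the cost of doubling the list. Choose three elements of $S'-S$ to form $Q$. Choose three elements of $S-S'$ to form $P$ if possible, and otherwise let $P=S-S'$. Then $F(S,S')$ contains two families:

- the subsets of $\bar S$ that meet $Q$;
- the subsets of $S$ that meet $P$ if $|P|=3$, and the subsets of $(S-P)\cup Q$ that meet $Q$ otherwise.

They have at least $\frac78 2^{k-|S|}$ and $\frac78 2^{|S|}$ members respectively, and share at most seven. Each consists of $\frac78$ of the subsets of a set with fewer than $0.65k$ elements. So their members of size at most $0.35k$, together with the complements of these, give at least $(\frac72-o(1))2^{k/2}\ge1.1\Delta$ outer types. We list this family, which depends only on $S$ and the $O(k^6)$ choices of $P,Q$. □

## 4 A general decoding method

Let $m=\lfloor0.16k\rfloor$. We call a type, or an object of that type, *tiny* if the type has at most $m$ elements. For $U\subseteq[k]$, let $N(U)$ be the number of objects whose types contain $U$. An assignment is *regular* if it satisfies two conditions:

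- **(R1)** If $|U|\le3m$, then $\frac34n2^{-|U|}\le N(U)\le\frac54n2^{-|U|}$.
- **(R2)** If $|S|\ge0.65k$ and $j\in S$, then the family of tiny types $T$ with $j\in T\subseteq S$ contains the type of some object, and also the complement of the type of some object.

Regularity is preserved by renaming, and it covers both of the situations that we study.

**Lemma 3** *An assignment whose types are all different is regular if $n\ge2^k-\Delta$. A random assignment is regular with high probability if $n\ge2^{0.49k}$.*

*Proof.* Each set $U$ in (R1) is contained in at least $2^{0.52k}$ types. Each family in (R2) has at least $\binom{\lceil0.65k\rceil-1}{m-1}\ge2^{0.52k}$ members, since $0.65H(16/65)>0.523$. The first statement follows because only $o(2^{0.52k})$ types are missing.

In the random case, each of the $O(k2^k)$ relevant families contains a binomial number of objects, with mean at least $2^{0.01k}$. Chernoff's bound and a union bound complete the proof. □

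**Property 3** Naming a concept:
*In a regular assignment, for every $j$ there are tiny objects $x_j,y_j$ with $c(x_j)\cap c(y_j)=\{j\}$.*

To find them, apply (R2) first with $S=[k]$ and then with $S=\overline{c(x_j)}\cup\{j\}$.

**Lemma 4** *Let $c$ and $c'$ be regular and indistinguishable. Then $c'$ can be renamed so that $c'(x)=c(x)$ whenever either of these types is outer.*

*Proof.* For any objects $x,y,z$, not necessarily distinct, the subset oracle gives $N(c(x)\cup c(y)\cup c(z))$. By (R1), $N(c(x))\ge\frac34n2^{-m}$ if $x$ is tiny. Otherwise, applying (R1) to an $(m+1)$-subset of $c(x)$ gives $N(c(x))\le\frac58n2^{-m}$. So $c$ and $c'$ have the same tiny objects.

If $U$ is the union of the types of at most three tiny objects, then $|U|$ is the integer nearest to $\log_2(n/N(U))$. By inclusion-exclusion, $c$ and $c'$ give the same intersection size to any two or three tiny objects.

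It follows that $c'(x_j)\cap c'(y_j)$ is a single element $\pi(j)$. Considering the triple $x_j,y_j,z$ shows that, for tiny $z$,
$$j\in c(z)\iff\pi(j)\in c'(z).$$
If $i\ne j$, one of $x_j,y_j$ lacks $i$ under $c$. Under $c'$ that object has $\pi(j)$ but lacks $\pi(i)$. Thus $\pi$ is a permutation, and after renaming, $c$ and $c'$ agree on tiny objects.

Next suppose $|c(x)|\ge0.65k$. By (R2), $c(x)$ is the union of the types of tiny objects that it contains. These are also contained in $c'(x)$, so $c(x)\subseteq c'(x)$. Then $|c'(x)|\ge0.65k$, and the symmetric argument gives equality.

Finally suppose $|c(x)|\le0.35k$, and let $j\notin c(x)$. By (R2) with $S=\overline{c(x)}$, some object $z$ has $c(x)\subseteq c(z)$, $j\notin c(z)$ and $|c(z)|\ge0.84k$. Hence $c'(x)\subseteq c'(z)=c(z)$, so $j\notin c'(x)$. This gives $c'(x)\subseteq c(x)$, and symmetry again gives equality. The cases in which $c'(x)$ is outer are symmetric. □

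We call an object $x$ *ambiguous* if $c(x)$ is inner and, for some inner $S'\ne c(x)$, no object has its type in $D^\circ(c(x),S')$.

**Corollary 1** *After the renaming in Lemma 4, suppose $c(x)\ne c'(x)$. Then both types are inner, and no type in $D^\circ(c(x),c'(x))$ occurs in either assignment. In particular, $x$ is ambiguous in both.*

Indeed, an object $y$ of such a type would have $c(y)=c'(y)$, so the answers on $(x,y)$ would differ.

## 5 Learning in the worst case

The following example shows that almost all of the groups can be present without making the concepts learnable.

**Example 1** *Fix a balanced split $(j,\{A,B\})$ with separating set $D$, which contains $A$, $B$, $A\cup\{j\}$ and $B\cup\{j\}$. Take one object of each type outside $D$, an object $x$ of type $A$, and an object $y$ of type $B\cup\{j\}$. This gives $2^k-\Delta+4$ groups.*

*Now move $j$ from $c(y)$ to $c(x)$. Both changes have the chosen split, so no answer involving another object changes. The types of $x$ and $y$ are non-empty and complementary before and after the move, so the remaining answers do not change either. By Property 1, the assignment is not learnable.*

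**Lemma 5** *Every assignment with at least $2^k-\Delta+5$ groups is determined.*

*Proof.* Let $c'$ be indistinguishable from such an assignment $c$. They have the same groups, so we may keep one object from each group. Both are then regular by Lemma 3. Rename $c'$ as in Lemma 4, call $x$ *moved* if $c(x)\ne c'(x)$, and suppose that some object is moved.

At most $\Delta-5$ types are missing from $c$. By Corollary 1, they include $D^\circ(c(x),c'(x))$ for every moved $x$. Part 3 of Lemma 2 shows that the type of each moved object changes in just one element. Part 2 shows that all these changes have the same split $(j,\{A,B\})$. So the moved objects have types among $A$, $A\cup\{j\}$, $B$ and $B\cup\{j\}$, and each has its membership in concept $j$ reversed.

The set $D$ of this split has at least $\Delta-2$ members, so at least three of them occur in $c$. An object with its type in $D$ must be moved, since otherwise its answers with a moved object would change. So at least three of the four types belong to moved objects. Any three of them include $A$ and $A\cup\{j\}$, or $B$ and $B\cup\{j\}$. The corresponding two objects exchange types. This reverses a strict inclusion and changes an answer of the subset oracle, which is a contradiction. □

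Example 1 remains valid if we delete objects, provided we keep $x$ and one object other than $x$ and $y$. We have thus proved our first result.

**Theorem 1** *Let $k$ be sufficiently large and $2\le g\le2^k$. Every assignment with $g$ groups is learnable from the five oracles if and only if $g\ge2^k-\Delta+5$. In that case every such assignment is also determined.*

## 6 Learning from random objects

We now let the assignment be random, with $n=n(k)\ge2$. Define
$$L=\frac{n\Delta}{2^k},\qquad t=L-\frac k2\ln2-\frac32\ln k,\qquad
\beta_k=\begin{cases}\dfrac{\ln2}{4\sqrt\pi}&k\text{ odd},\\[2mm] \dfrac{\sqrt2\,\ln2}{3\sqrt\pi}&k\text{ even}.\end{cases}$$

Lemma 4 compares only regular assignments, whereas learnability requires us to exclude irregular alternatives too. We handle these by counting.

**Lemma 6** *The probability that a random assignment is regular, has no ambiguous object, and is not determined is at most the probability that it is irregular.*

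*Proof.* Let $c$ have these three properties, and consider the class of assignments indistinguishable from it. By Corollary 1, the regular members of the class are the renamings of $c$, of which there are at most $k!$. All assignments are equally likely, so it suffices to find $k!$ other members of the class.

Choose a member $c'$ that is not a renaming of $c$. By Property 3, the concepts of $c$ are distinct, and only $c_j$ contains both $x_j$ and $y_j$. Some concept of $c'$ also contains both. So if every concept of $c'$ were a concept of $c$, then $c'$ would include every $c_j$ and be a renaming. Hence $c'$ has a concept that $c$ does not have.

As long as $c'$ has two equal concepts, replace one copy by a concept of $c$ that is absent from $c'$. The answers on a pair of objects depend only on which of the four membership patterns occur among the concepts. Removing a duplicate loses no pattern. Adding a concept of $c$ creates none, because $c$ and $c'$ are indistinguishable.

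We end with a member of the class that has $k$ distinct concepts, one of which is not a concept of $c$. Its $k!$ renamings are the required members. □

Next we count free memberships. The split of a pair $(x,j)$ is that of $c(x)$ and $c(x)\triangle\{j\}$. By Stirling's formula, it is balanced with probability $b_k\sim\nu\sqrt{2/(\pi k)}$, where $\nu=1$ for odd $k$ and $\nu=2$ for even $k$.

Let $W$ count the pairs $(x,j)$ whose split is balanced and whose set $D$ contains the type of no object other than $x$. Each of them is a free membership. Put
$$\mu=nkb_ke^{-L}=(1+o(1))\,\beta_ke^{-t}\,\frac{2L}{k\ln2}.\tag{3}$$

**Lemma 7** *If $2^{0.49k}\le n\le k2^{k/2}$, then for each fixed $r\ge1$,*
$$\mathbb E(W)_r=(1+o(1))\mu^r+O\!\left(k^r\big(2^{-0.02k}+e^{-0.04L}\big)(1+\mu)^{r-1}\right).$$

*Proof.* In this range of $n$, if $\sigma$ is bounded, any $n-O(1)$ given objects avoid a given family of $\sigma\Delta+O(2^{0.45k})$ types with probability $(1+o(1))e^{-\sigma L}$.

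Call types $S,S'$ *far* if $0.1k<|S\triangle S'|<0.9k$. Since $H(0.1)<0.47$, a random type fails to be far from a given one with probability $O(2^{-0.53k})$.

Consider balanced splits $(j,\{A,B\})$ and $(j',\{A',B'\})$ arising from far types $S$ and $S'$, with separating sets $D$ and $D'$. Each of the four regions formed by $S$ and $S'$ has between $0.05k-O(1)$ and $0.45k+O(1)$ elements. In particular, $S'\notin D$ and $S\notin D'$. Let $U$ be $A\cup\{j\}$ or $B\cup\{j\}$, and let $U'$ be $A'\cup\{j'\}$ or $B'\cup\{j'\}$. Since $U\cup U'\ne[k]$, no type lies in $U$ while its complement lies in $U'$. So for each $T\in D\cap D'$, either $T$ or $\bar T$ lies in one of the four sets $U\cap U'$. This gives $|D\cap D'|=O(2^{0.45k})$.

The moment $\mathbb E(W)_r$ is the sum, over ordered $r$-tuples of distinct pairs $(x_i,j_i)$, of the probability that $W$ counts them all. Suppose the tuple involves $s$ distinct objects, and condition on their types. Only outcomes in which all $r$ splits are balanced contribute. There are three cases:

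1. The types are pairwise far and $s=r$. There are $(1+o(1))(nk)^r$ such tuples. The splits are balanced and the types are far with probability $(1+o(1))b_k^r$. The other objects must avoid $r\Delta+O(2^{0.45k})$ types. The total is $(1+o(1))\mu^r$.
2. The types are pairwise far and $s<r$. Some object carries two different splits. By part 2 of Lemma 2, the other objects must avoid at least $(s+0.04)\Delta-O(2^{0.45k})$ types. The total is $O(k^r(ne^{-L})^se^{-0.04L})$.
3. The types are not pairwise far. Choose a maximal set of $s'<s$ objects whose types are pairwise far. Each of the other $s-s'$ objects fails to be far from one of these. The objects outside the tuple must avoid at least $s'\Delta-O(2^{0.45k})$ types. Summing over the boundedly many choices of the set, the total is $O(k^r(ne^{-L})^{s'}(n2^{-0.53k})^{s-s'})$.

The lemma follows because $ne^{-L}\le\mu$ and $n2^{-0.53k}\le2^{-0.02k}$. □

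**Lemma 8** *If $t$ is bounded, the probability that $W=0$ and some object is ambiguous is $o(1)$. If $t\to+\infty$, then with high probability no object is ambiguous.*

*Proof.* If $x$ is ambiguous, the other objects avoid one of the following families, all of which depend only on $c(x)$: the set $D^\circ$ of a balanced split, the set $D^\circ$ of an unbalanced split between inner types, or a family listed in part 3 of Lemma 2.

Families of the last two kinds have at least $1.1\Delta$ members. Summed over all objects, the expected number that are avoided is at most
$$O(k^6)\,n\big(1-1.1\Delta2^{-k}\big)^{n-1}.\tag{4}$$
Let $W^\circ$ count the pairs $(x,j)$ with a balanced split whose set $D^\circ$ is avoided. Then $W^\circ\ge W$, and by part 1 of Lemma 2,
$$\mathbb EW^\circ\le nkb_k\big(1-(1-6\eta)(\Delta-2)2^{-k}\big)^{n-1}.\tag{5}$$

For bounded $t$, the bound (4) is $o(1)$. Since $\eta L\to0$, the bound (5) is $\mu+o(1)$. By Lemma 7, $Pr(W^\circ\ne W)\le\mathbb EW^\circ-\mathbb EW=o(1)$. This proves the first statement.

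The function $n(1-p)^{n-1}$ decreases in $n$ once $np\ge1$. So for any fixed $t_0$, the sum of (4) and (5) is at most $\beta_ke^{-t_0}+o(1)$ whenever $t\ge t_0$. Taking $t_0$ arbitrarily large proves the second statement. □

**Lemma 9** *If $t\to-\infty$, then with high probability there is a free membership.*

*Proof.* First let $n<2^{0.49k}$, and fix an object $x$. With high probability $|c(x)|$ is within $0.005k$ of $k/2$. The set $D$ of the pair $(x,1)$ then has $O(2^{0.505k})$ members, and with high probability the other objects avoid it. So $(x,1)$ is free.

Now let $n\ge2^{0.49k}$, so that Lemma 7 applies. If $L\ge0.1k$, then $\mu\to\infty$ by (3). If $L<0.1k$, then $\mu\ge ne^{-L}\ge2^{0.3k}$. In both cases the error term of Lemma 7 is $o(\mu^r)$ for $r=1,2$. Chebyshev's inequality gives $W>0$ with high probability. □

To combine the lemmas, it suffices to consider subsequences along which the parity of $k$ is fixed and $t$ has a limit in $[-\infty,+\infty]$.

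- If the limit is $-\infty$, Lemma 9 shows that with high probability all three conditions in (1) fail.
- If the limit is $+\infty$, Lemmas 3, 6 and 8 show that with high probability all three hold.
- If the limit is finite, then (3), Lemma 7 and the method of moments give $Pr(W=0)=\exp(-\beta_ke^{-t})+o(1)$. Each condition in (1) implies $W=0$. Conversely, Lemmas 3, 6 and 8 show that the probability that $W=0$ and the assignment is not determined is $o(1)$.

This proves our second result.

**Theorem 2** *Let $k\to\infty$, and let $n=n(k)\ge2$ objects have independent, uniformly random types. Define $t$ by*
$$n=\frac{2^k}{\Delta}\left(\frac k2\ln2+\frac32\ln k+t\right).$$
*Then the assignment is learnable from the five oracles with probability*
$$\exp(-\beta_ke^{-t})+o(1).$$
*Moreover, with high probability it is either determined or has a free membership.*

For comparison with [6], we show that the same-cluster oracle cannot come close to this threshold, even with the help of the identity oracle.

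**Lemma 10** *If $2\le n=o(2^k)$, then with high probability a random assignment is not learnable from the disjointness and identity oracles alone.*

*Proof.* By Theorem 2 we may assume $n\ge2^{0.49k}$. Let $M=2^k/n$ and $b=\min(\lfloor\frac23\log_2M\rfloor,\lfloor k/4\rfloor)$. The number of objects that omit exactly $b$ concepts is binomial with mean $\binom kb/M$. If $b=\lfloor k/4\rfloor$, the mean tends to infinity because $H(1/4)>0.51$. Otherwise it is at least $4^b/M\ge M^{1/3}/4$. So with high probability such an object exists.

Let $x$ be the first such object in a fixed order, and remove the least element $j$ from $c(x)$. An answer changes only if another object $y$ has $c(x)\cap c(y)=\{j\}$, $c(y)=c(x)$ or $c(y)=c(x)-\{j\}$. Conditional on $x$ and $c(x)$, each other object takes any given type with probability at most $2\cdot2^{-k}$. So an answer changes with probability at most $2(2^b+2)/M=o(1)$, and Property 1 applies. □

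## 7 Mixed learning

We now allow calls to the individual oracles, and ask how many of the baseline $k(n-1)$ calls the five oracles can save. The assignment is still random. Fix $\gamma>0$, let $\theta=Pr(|Z|<2\gamma)$ for a standard normal $Z$, and fix $0<\epsilon<\theta$.

Write $\delta(S)=\big||S|-k/2\big|$. By the central limit theorem, for either choice of sign,
$$Pr\big(\delta(c(x))\le\gamma\sqrt k\pm k^{1/4}\big)\to\theta.\tag{6}$$

**Lemma 11** *If $k\le n\le2^{k/2-\gamma\sqrt k}$, every learner that makes at most $(\theta-\epsilon)kn$ individual calls finds the relationship graphs with probability $o(1)$.*

*Proof.* Call $x$ *isolated* if all five answers on $(x,y)$ are false for every $y\ne x$. Given $c(x)=S$ with $\delta(S)\le\gamma\sqrt k-k^{1/4}$, the probability that $x$ is not isolated is at most $2nw(S)2^{-k}\le4\cdot2^{-k^{1/4}}$. By (6), the law of large numbers and Markov's inequality, with high probability at least $(\theta-\epsilon/2)n$ objects are isolated.

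The complete table of answers of the five oracles is fixed by the set of isolated objects and the types of the other objects. (An isolated object has neither the empty nor the full type, which fixes its answers with itself.) So at most $2^n2^{(1-\theta+\epsilon/2)kn}$ tables have this many isolated objects.

By fixing its random choices, we may assume that the learner is deterministic. For each table it then has at most $2^{(\theta-\epsilon)kn}$ possible outputs. Each output is correct for at most $k!\,2^k$ of the $2^{kn}$ assignments. The success probability is therefore at most $o(1)+k!\,2^{k+n-\epsilon kn/2}=o(1)$. □

**Lemma 12** *If $n=\lfloor2^{k/2-\gamma\sqrt k}\rfloor$, some learner finds the relationship graphs with high probability using at most $(\theta+\epsilon)kn$ individual calls.*

*Proof.* By Lemma 3 we may assume that $c$ is regular. The learner obtains all answers of the five oracles and chooses a regular assignment $\hat c$ consistent with them. By Lemma 4 and Corollary 1, a renaming of $c$ agrees with $\hat c$ on every object that is not ambiguous in $\hat c$. The two assignments also have the same ambiguous objects: they share their outer types, and any object on which they differ is ambiguous in both.

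For every two concepts of $\hat c$, (R2) supplies a tiny object in neither and a tiny object in exactly one. These form a set $Y$ of at most $k^2$ objects on which the $k$ relationship graphs are pairwise different. The learner fixes $x_0\in Y$ and calls $AR_{c_j}(x_0,z)$ for every $j$ and every $z$ that is ambiguous or in $Y$. The answers on $Y$ match each individual oracle with a concept of $\hat c$. The other answers give the memberships of the ambiguous objects. So the output is correct.

It remains to count the ambiguous objects. Let $S\ne S'$ be inner, with $\delta(S)>\gamma\sqrt k+k^{1/4}$. By part 1 of Lemma 2, no object has its type in $D^\circ(S,S')$ with probability at most
$$\exp\big(-nw(S)2^{-k}/4\big)\le\exp\big(-2^{k^{1/4}}/8\big)=o(4^{-k}).$$
By a union bound, with high probability every ambiguous $x$ has $\delta(c(x))\le\gamma\sqrt k+k^{1/4}$. By (6) and the law of large numbers, the learner then makes at most $k^3+(\theta+o(1))kn$ calls with high probability. It gives up if it would exceed its budget. □

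The two lemmas give our last result.

**Theorem 3** *Fix $\gamma>0$, let $\theta=Pr(|Z|<2\gamma)$ for a standard normal $Z$, and fix $0<\epsilon<\theta$. Let $k\to\infty$, and let $n=\lfloor2^{k/2-\gamma\sqrt k}\rfloor$ objects have independent, uniformly random types. With unlimited calls to the five oracles, $(\theta+\epsilon)kn$ individual calls suffice to learn the relationship graphs with probability $1-o(1)$. With at most $(\theta-\epsilon)kn$ individual calls, every learner succeeds with probability $o(1)$.*

Since $\gamma$ in Lemma 11 can be arbitrarily large, the five oracles save only a vanishing fraction of the baseline for random assignments with $k\le n\le2^{k/2-\omega(\sqrt k)}$.

## 8 Discussion and future work

Theorem 2 answers Yip's question for almost all assignments, but it is not a characterization of every assignment. Example 1 shows the difference: there the two memberships must be reversed together, since reversing either one alone is detected by the other object.

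Our constants were chosen for simple proofs, and the value of $k$ from which Theorem 1 is proved is large. We do not know the smallest $k$ from which its formula holds. We have also not tried to minimize the number of calls to the five oracles. Non-uniform types and noisy oracles would need further ideas, since Lemma 6 relies on all assignments consistent with the answers being equally likely.

## 9 Summary and conclusion

We have shown that learnability from the five oracles is governed by the $\Delta-2$ types that detect a change of one membership in the middle of the lattice. For sufficiently large $k$, removing all but two of them gives a non-learnable instance with the largest possible number of groups. So the requirement of $2^k$ groups can be lowered to $2^k-\Delta+5$ and no further.

For uniformly random objects and $k\to\infty$, the same count gives a sharp threshold of order $k2^{k/2}$, compared with the order $k2^k$ needed to see every group. Around $2^{k/2-\gamma\sqrt k}$ such objects, the fraction of individual calls that remain necessary follows a normal distribution function in $\gamma$.

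## References

[1] R. Alter and C. C. Wang. Uniquely intersectable graphs. *Discrete Mathematics*, 18:217–226, 1977.

[2] P. Balister, G. Kronenberg, A. Scott, and Y. Tamitegama. Reconstruction of shredded random matrices. arXiv:2401.05058, 2024.

[3] G. Bresler, C. Guo, and Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. arXiv:2502.08840, 2025.

[4] S. Chen, Z. Song, R. Tao, and R. Zhang. Symmetric sparse Boolean matrix factorization and applications. arXiv:2102.01570, 2021.

[5] P. Erdős and A. Rényi. On random graphs I. *Publicationes Mathematicae Debrecen*, 6:290–297, 1959.

[6] W. Huleihel, A. Mazumdar, M. Médard, and S. Pal. Same-cluster querying for overlapping clusters. arXiv:1910.12490, 2019.

[7] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[8] (K.) Y.-L. Yip. Learning from instance-level relationships. Manuscript, March 29, 2006.
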